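\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\val}{\operatorname{val}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\act}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Blackwell-Nash Equilibrium and the Ordered Field Property in Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider 2-player finite state-action stochastic games. A Blackwell-Nash equilibrium (BNE) is a
strategy pair which is an equilibrium, from every initial state, at all discount factors near one.
We ask whether a game with rational data that has a stationary BNE must have one with rational
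probabilities. We show that this is true for every zero sum game, although such games can have
irrational values at a fixed rational discount factor. In fact, if one strategy pair is optimal at
$n$ distinct discount factors in an $n$-state zero sum game, then the value at these discount factors
is given by a rational function over the field of the data. The number $n$ cannot be lowered, and a
Blackwell optimal strategy for only one player is not enough. For general sum single controller
games the answer is again positive, and deciding the existence of a stationary BNE is NP-complete,
even with two states. For general sum perfect information games the answer is negative, although
these games have rational equilibria at every rational discount factor. Every semialgebraic subset of
the unit cube defined over the rationals is homeomorphic to the set of stationary BNE of such a game,
and existence is complete for the existential theory of the reals. The results on stationary BNE
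carry over to continuous time.
\end{abstract}

\section{Introduction}
A finite Markov decision process (MDP) has a deterministic stationary policy that stays optimal as the
discount factor tends to one \cite{Blackwell}. The corresponding notion for stochastic games is the
Blackwell-Nash equilibrium (BNE) of Singh, Hemachandra and Rao \cite{SHR}. They proved that single
controller additive reward (SC-AR) games have one. So do zero sum perfect information games (see
\cite{ACM}). Singh and Hemachandra \cite{SH} showed that a single controller game can fail to have a
stationary BNE. They also gave sufficient conditions for an equilibrium to be a BNE, in discrete and in
continuous time. The equilibria supplied by all these results are pure. A game may, however, have only
mixed BNE. It is then natural to ask which numbers are needed to write one down.

For a fixed discount factor this is the classical question of the \emph{ordered field property}: can
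the game be solved in the field generated by its data? Matrix games have this property \cite{Weyl}, and
zero sum discounted stochastic games do not \cite{Shapley}. One has to pass to algebraic numbers
\cite{AEFM}. Asadi and Chatterjee \cite{AC}, settling a conjecture of Oliu-Barton and Vigeral
\cite{OV}, showed that every real algebraic number of degree $m$ is the limit value of a rational
$m\times m$ absorbing game. The property holds under various restrictions on the transition law. Examples are single
controller games \cite{PR}, and zero sum games with switching control \cite{Filar} or with additive
rewards and transitions \cite{RTV}. Recently, Hansen and Nie \cite{HN} proved that 2-player general sum
perfect information games with rational data and discount factor have rational stationary equilibria.
Zero sum games with strategies that are optimal for all large discount factors were studied by Bewley and
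Kohlberg \cite{BK} through their limit discount equation. We are not aware of earlier work that
determines the field needed for such strategies under an unrestricted transition law.

In this paper, we show that the Blackwell criterion reverses two of the known answers. The table below
records whether a 2-player game with rational data that has a stationary equilibrium must have a
rational one.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Class of games & Fixed rational discount & BNE\\
\hline
Zero sum & no \cite{Shapley} & yes (Theorem \ref{main})\\
General sum, single controller & yes \cite{PR} & yes (Theorem \ref{sc})\\
General sum, perfect information & yes \cite{HN} & no (Theorem \ref{pi})\\
\hline
\end{tabular}
\end{center}
Our main result is the first row. It is immediate that a stationary BNE makes the value a rational
function, with real coefficients, of the discount factor near one. We prove that the coefficients lie in
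the field of the data. Thus, in a rational zero sum game, an irrational limit value rules out a BNE, even
a history dependent one. For the statement about values it suffices that one pair be optimal at $n$
discount factors, where $n$ is the number of states. We show that $n-1$ do not suffice. We also show
that the limit value can be any real algebraic number when just one player has a Blackwell optimal
strategy. The proof yields necessary and sufficient conditions for a zero sum game to have a BNE.

The other two rows correspond to the two ways of dropping a hypothesis from the SC-AR theorem. If we keep
the single controller, existence of a stationary BNE is NP-complete. If we keep additive rewards, which
every perfect information game has, it is complete for the class $\exists\R$ of problems reducible to
the existential theory of the reals. In this case the stationary BNE can form, up to homeomorphism, any
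semialgebraic set defined over $\Q$, closed or not. Universality theorems of this kind are known for one shot games with
three or more players \cite{Datta,VV}. Hansen and S{\o}lvsten \cite{HS} proved
$\exists\R$-completeness results for stationary equilibria of undiscounted perfect information games with
more than two players. Our construction uses two players and no payoff constraints.

The paper is organized as follows. Section \ref{DT} treats discrete time games, and Section \ref{CT}
transfers the results to continuous time. Section \ref{Con} concludes.

\section{Discrete time stochastic games}\label{DT}
We use the model of \cite{SH}. A game is a tuple $(S,A^1,A^2,r^1,r^2,p)$ with the following parts.
\begin{enumerate}
\item[(i)] $S$ is a finite set of $n$ states.
\item[(ii)] $A^1(s)$ and $A^2(s)$ are the finite action sets at $s$. Their elements are written $a$ and
$b$ respectively.
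\item[(iii)] $r^i(s,a,b)$ is the immediate reward of player $i$.
\item[(iv)] $p(s'|s,a,b)$ is the probability that the next state is $s'$.
\end{enumerate}
A strategy assigns a mixed action to each finite history of states and actions. For a discount factor
$\beta\in(0,1)$, player $i$ maximizes the expectation of $\sum_{t\ge0}\beta^t r^i(s_t,a_t,b_t)$. A pair
$(\sigma,\tau)$ is a \emph{$\beta$-equilibrium from $s$} if no unilateral deviation is profitable when
play starts at $s$. It is a \emph{$\beta$-equilibrium} if this holds for every $s$.

\begin{definition}[\cite{SHR}]
A strategy pair is a BNE if, for some $\beta_0<1$, it is a $\beta$-equilibrium for all
$\beta\in(\beta_0,1)$.
\end{definition}

\noindent We use the following notations.
\begin{itemize}
\item $\wp(C)$ is the set of probability vectors on $C$. We write $\one$ for a vector of ones, $E$ for a
matrix of ones, and $\val M$ for the value of the matrix game $M$.
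\item Stationary strategies are written $f$ and $g$. Rewards and transitions are extended to them
bilinearly. The pair $(f,g)$ has transition matrix $P(f,g)$ and payoff vectors
$v^i_\beta(f,g)=[I-\beta P(f,g)]^{-1}r^i(f,g)$.
\item $K$ is any subfield of $\R$. A game is \emph{over $K$} if its rewards and transition
probabilities lie in $K$. A stationary pair is \emph{over $K$} if its probabilities do.
\item For a rational function $\phi$, we write $\phi\succ0$ if $\phi(\beta)>0$ for all $\beta<1$ near
one, and $\phi\succeq0$ if $\phi\succ0$ or $\phi\equiv0$. This is a total order. For a polynomial it is
decided by the first nonzero coefficient in powers of $1-\beta$.
\end{itemize}

\subsection{Some preliminary results}
For a stationary pair $(f,g)$ define
\[
\theta^1_{s,a}(\beta)=r^1(s,a,g)+\beta\sum_{s'\in S}p(s'|s,a,g)\,v^1_\beta(s',f,g)-v^1_\beta(s,f,g),
\]
and define $\theta^2_{s,b}$ likewise for player 2. By the optimality equations of an MDP
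\cite{Puterman}, $(f,g)$ is a $\beta$-equilibrium if and only if all these numbers are nonpositive.
Part (b) of the next lemma is a finite form of the myopic indifference principle of Cavounidis et al.\
\cite[Proposition 1]{CGHST}. Degree bounds like (a) are familiar from sensitive discount optimality
\cite[Chapter 10]{Puterman}.

\begin{lemma}\label{deg}
Let $(f,g)$ be a stationary pair, $P=P(f,g)$, and $\Delta(\beta)=\det(I-\beta P)/(1-\beta)$.
\begin{enumerate}
\item[(a)] $\Delta$ is a polynomial which is positive on $[0,1)$. For each of the functions $\theta$
above, $\Delta\theta$ is a polynomial of degree at most $n-1$.
\item[(b)] If $(f,g)$ is a $\beta$-equilibrium for $n$ distinct discount factors, then $\theta\equiv0$
for every action played with positive probability. In particular, the actions that a player uses at a
state all give that player the same expected immediate reward.
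\item[(c)] $(f,g)$ is a BNE if and only if $\theta\preceq0$ for all states and actions. This can be
checked with polynomially many arithmetic operations and comparisons.
\end{enumerate}
\end{lemma}

\begin{proof}
The polynomial $\det(I-\beta P)$ equals $1$ at $\beta=0$, has no zero in $[0,1)$, and vanishes at
$\beta=1$. This gives the claim about $\Delta$. Let $q=p(\cdot|s,a,g)$ and let $e_s$ be the $s$th unit
vector. By the Schur complement formula,
\[
\det(I-\beta P)\,\theta^1_{s,a}(\beta)=
\det\begin{pmatrix} I-\beta P & r^1(f,g)\\ (e_s-\beta q)^T & r^1(s,a,g)\end{pmatrix}.
\]
The right side has degree at most $n$, because the last column is constant. It vanishes at $\beta=1$,
where the first $n$ columns add up to zero. The same holds for player 2, and (a) follows.

We always have $\sum_a f(s,a)\theta^1_{s,a}=0$. Hence, in a $\beta$-equilibrium,
$\theta^1_{s,a}(\beta)=0$ whenever $f(s,a)>0$. By (a), $n$ such zeros force $\theta^1_{s,a}\equiv0$.
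Evaluating at $\beta=0$ gives $r^1(s,a,g)=r^1(s,f,g)$. Player 2 is symmetric, so (b) holds. Part (c)
holds because there are finitely many functions $\theta$, and the coefficients of the determinant above
can be found by interpolation.
\end{proof}

\begin{lemma}\label{lin}
Consider finitely many affine functions on $\R^N$ with coefficients in $K$. Every neighbourhood of a
point $x\in\R^N$ contains a point of $K^N$ at which each function has the same sign ($+$, $0$ or $-$)
as at $x$.
\end{lemma}

\begin{proof}
The functions vanishing at $x$ define an affine subspace. Gaussian elimination parametrizes it over $K$,
so its points in $K^N$ are dense in it. The remaining sign conditions are open.
\end{proof}

When we apply Lemma \ref{lin} to a stationary pair, we always include the coordinates and the functions
$\sum_a f(s,a)-1$ and $\sum_b g(s,b)-1$. The new point is then a stationary pair with the same supports.

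\subsection{Blackwell-Nash equilibrium in zero sum games}
Let $r=r^1=-r^2$, and let $v_\beta$ be the value vector. For $u\in\R^S$ put
\[
G_\beta(s,u)=\Big[r(s,a,b)+\beta\sum_{s'\in S}p(s'|s,a,b)u(s')-u(s)\Big]_{a\in A^1(s),\,b\in A^2(s)}.
\]
By Shapley's theorem \cite{Shapley}, $v_\beta$ is the unique $u$ with $\val G_\beta(s,u)=0$ for all $s$.
A stationary pair is a $\beta$-equilibrium if and only if, for all $s$,
\begin{equation}\label{shap}
f(s)^TG_\beta(s,v_\beta)\ge0,\qquad G_\beta(s,v_\beta)\,g(s)\le0 .
\end{equation}

\subsubsection{The ordered field property}

\begin{theorem}\label{main}
Consider a zero sum game over $K$ with $n$ states.
\begin{enumerate}
\item[(a)] Let $(\sigma,\tau)$ be any strategy pair, let $s_0\in S$, and let $B$ be the set of
$\beta\in(0,1)$ for which $(\sigma,\tau)$ is a $\beta$-equilibrium from $s_0$. If $|B|\ge n$, then there is
a rational function $W\in K(\beta)$ such that $v_\beta(s_0)=W(\beta)$ for all $\beta\in B$.
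\item[(b)] If the game has a BNE, possibly history dependent, then it has a stationary BNE over $K$, and
such pairs are dense in the set of stationary BNE. Moreover, $v_\beta$ agrees near one with an element of
$K(\beta)^S$, and $\lim_{\beta\uparrow1}(1-\beta)v_\beta\in K^S$.
\end{enumerate}
\end{theorem}

The idea is that optimality at several discount factors splits Shapley's nonlinear equation into a
sequence of matrix games, one for each stage. A \emph{support system} $C$ is a choice of nonempty sets
$C^i(s)\subseteq A^i(s)$. Given $C$, define matrices indexed by $C^1(s)\times C^2(s)$, and numbers
$w_k(s)$ for $k\ge0$, by
\begin{equation}\label{rec}
\begin{gathered}
M_0(s)=\big[r(s,a,b)\big],\qquad w_k(s)=\val M_k(s),\\
M_{k+1}(s)=\Big[\sum_{s'\in S}p(s'|s,a,b)\,w_k(s')\Big].
\end{gathered}
\end{equation}
The value of a matrix game with entries in $K$ lies in $K$ \cite{Weyl}. Hence all the $M_k(s)$ and $w_k(s)$
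are over $K$. We say that $(f,g)$ is \emph{carried by} $C$ if $f(s)\in\wp(C^1(s))$ and
$g(s)\in\wp(C^2(s))$ for all $s$. It \emph{balances} $C$ if, in addition,
$\theta^1_{s,a}\equiv\theta^2_{s,b}\equiv0$ for all $s$, $a\in C^1(s)$ and $b\in C^2(s)$.

\begin{lemma}\label{bal}
In a zero sum game over $K$, a stationary pair carried by $C$ balances $C$ if and only if
\begin{equation}\label{eq}
M_k(s)g(s)=w_k(s)\one,\quad f(s)^TM_k(s)=w_k(s)\one^T,\quad \forall\ s\in S,\ 0\le k\le n-1 .
\end{equation}
All such pairs have the same payoff vector $v^1_\beta(f,g)=\sum_{k\ge0}w_k\beta^k$, and if there is such
a pair, this vector belongs to $K(\beta)^S$.
\end{lemma}

\begin{proof}
Let $u_k=P(f,g)^k\,r(f,g)$, so that $v^1_\beta(f,g)=\sum_k u_k\beta^k$. On $C^1(s)\times C^2(s)$ put
$U_0(s)=M_0(s)$ and $U_{k+1}(s)=[\sum_{s'}p(s'|s,a,b)u_k(s')]$. Then $u_k(s)=f(s)^TU_k(s)g(s)$. The
coefficients of $\beta^k$ in $\theta^1_{s,a}$ and in $-\theta^2_{s,b}$ are, respectively,
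\begin{equation}\label{coef}
[U_k(s)g(s)]_a-u_k(s)\qquad\text{and}\qquad [f(s)^TU_k(s)]_b-u_k(s).
\end{equation}

Suppose that $(f,g)$ balances $C$. Then all the numbers \eqref{coef} vanish. So both $f(s)$ and $g(s)$
guarantee $u_k(s)$ in the matrix game $U_k(s)$, and therefore $u_k(s)=\val U_k(s)$. By induction,
$U_k=M_k$ and $u_k=w_k$ for every $k$. This gives \eqref{eq} and the formula for the payoff.

Conversely, suppose that \eqref{eq} holds. If $k\le n-1$ and $U_k=M_k$, then
$u_k(s)=f(s)^TM_k(s)g(s)=w_k(s)$ for all $s$, and so $U_{k+1}=M_{k+1}$. Thus \eqref{coef} vanishes for all
$k\le n-1$. For each action in $C$, the polynomial $\Delta\theta$ therefore has a zero of order at least
$n$ at the origin. By Lemma \ref{deg}(a) it is identically zero.

Finally, \eqref{eq} is a linear system over $K$. If it has a solution carried by $C$, then by Lemma
\ref{lin} it has such a solution $(f',g')$ over $K$. The common payoff is
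$[I-\beta P(f',g')]^{-1}r(f',g')$, which lies in $K(\beta)^S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) Let $S'$ be the set of last states of the histories that have positive probability under
$(\sigma,\tau)$ from $s_0$. For each $s\in S'$ fix one such history $h_s$, and put $f(s)=\sigma(h_s)$ and
$g(s)=\tau(h_s)$. Let $C^1(s)$ and $C^2(s)$ be their supports. These choices do not involve $\beta$. An
action pair in $C^1(s)\times C^2(s)$ can only lead to states of $S'$. Hence $S'$ and $C$ define a zero sum
game $\Gamma'$ over $K$ with at most $n$ states.

Let $\beta\in B$. The continuation of $(\sigma,\tau)$ after $h_s$ is a $\beta$-equilibrium from $s$.
Otherwise a player would gain by deviating only after $h_s$, as $h_s$ has positive probability and
$\beta>0$. The continuation payoff is therefore $v_\beta(s)$. After $h_s$, either player could use any
action once and play optimally afterwards. Since this is not profitable, \eqref{shap} holds at every
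$s\in S'$.

In particular $f(s)^TG_\beta(s,v_\beta)g(s)=0$ on $S'$. So the restriction of $v_\beta$ to $S'$ is the
payoff vector of $(f,g)$ in $\Gamma'$, and \eqref{shap} says that $(f,g)$ is a $\beta$-equilibrium of
$\Gamma'$. This holds for at least $n$ discount factors. By Lemma \ref{deg}(b), $(f,g)$ balances $C$ in
$\Gamma'$. By Lemma \ref{bal} its payoff from $s_0$ belongs to $K(\beta)$, which proves (a).

(b) Let $(\sigma,\tau)$ be a BNE. Let $f(s)$ and $g(s)$ be the mixed actions it prescribes at time zero
when play starts at $s$. The argument above gives \eqref{shap} for all $s$ and all $\beta$ near one. So a
stationary BNE exists. By (a), $v_\beta=W(\beta)$ near one for some $W\in K(\beta)^S$. Choose a common
denominator $d\in K[\beta]$ of its entries with $d\succ0$, and write
\begin{equation}\label{H}
d(\beta)\,G_\beta(s,W(\beta))=\sum_k(1-\beta)^kH_k(s).
\end{equation}
The sum is finite and the matrices $H_k(s)$ are over $K$. By \eqref{shap}, whether a stationary pair
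$(f,g)$ is a BNE depends only on the signs of the entries of $f(s)^TH_k(s)$ and $H_k(s)g(s)$. By Lemma
\ref{lin}, every stationary BNE is a limit of stationary BNE over $K$. Lastly, $(1-\beta)W(\beta)$ is
bounded as $\beta\uparrow1$. So it has no pole at one, and its value there lies in $K^S$.
\end{proof}

\begin{remark}
The passage from values to strategies in (b) has a counterpart for near-optimal strategies of recursive
games, due to Miltersen \cite{Miltersen}. There the values themselves may be irrational.
\end{remark}

\subsubsection{Necessary and sufficient conditions}
Consider the following conditions on a support system $C$.

\medskip
\noindent\textbf{Z1}. The linear system \eqref{eq} has a solution carried by $C$.

\smallskip
\noindent\textbf{Z2}. Let $W$ be the payoff vector of such a solution. For each $s$ there are
$x\in\wp(A^1(s))$ and $y\in\wp(A^2(s))$ with $x^TG_\beta(s,W)\succeq0$ and $G_\beta(s,W)y\preceq0$
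entrywise.

\medskip
\noindent Recall that PosSLP is the problem of deciding whether an integer given by a straight-line
program is positive. A polynomial time computation with unit cost rational arithmetic and comparisons can
be simulated in polynomial time with a PosSLP oracle \cite{ABKM}.

\begin{theorem}\label{nsc}
A zero sum game has a BNE if and only if some support system satisfies \textbf{Z1} and \textbf{Z2}. For
zero sum games over $\Q$, existence of a BNE is in $\mathrm{NP}^{\mathrm{PosSLP}}$.
\end{theorem}

\begin{proof}
If there is a BNE, there is a stationary one by Theorem \ref{main}. Its supports satisfy \textbf{Z1} by
Lemmas \ref{deg}(b) and \ref{bal}. Then $W=v_\beta$ near one, and \textbf{Z2} follows from \eqref{shap}.
Conversely, \textbf{Z2} gives $\val G_\beta(s,W)=0$ for all $s$ and all $\beta$ near one. Hence
$W=v_\beta$ there, and the mixed actions in \textbf{Z2} form a BNE.

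For the second claim, guess $C$. Compute $w_0,\dots,w_{n-1}$, a solution $(f,g)$ of \eqref{eq}, and the
matrices in \eqref{H} with $d=\det(I-\beta P(f,g))$. For each $s$, guess the signs of the entries of
$x^TH_k(s)$ and $H_k(s)y$, and find mixed actions $x,y$ with these signs. Strict inequalities are handled by
maximizing a common slack in $[0,1]$. In all, we need polynomially many linear programs. Each is solved
by guessing the tight constraints at an optimal vertex and applying Gaussian elimination. Accept if the
result is a stationary pair that passes the test of Lemma \ref{deg}(c). Correct guesses lead to acceptance
when a BNE exists, and the final test excludes false acceptance. The number of arithmetic operations is
polynomial.
\end{proof}

The rational numbers involved can be too long to write down in binary. Doubly exponentially small
probabilities are familiar from reachability games \cite{HKM}, and they occur here too.

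\begin{example}
Take states $o$, $s_0,\dots,s_m$ and $t_0,\dots,t_m$. The state $o$ is absorbing. The states $s_0$ and
$t_0$ pay $1$ and $-1$ respectively and lead to $o$. All other rewards are zero, and $t_{k+1}$ leads to
$t_k$. At $s_{k+1}$ each player has two actions, and the next state is given by
$\left(\begin{smallmatrix}s_k&o\\ t_k&s_k\end{smallmatrix}\right)$.
\end{example}

\noindent Here $v_\beta(s_k)=\beta^kz_k$, where $z_0=1$ and
\[
z_{k+1}=\val\begin{pmatrix}z_k&0\\-1&z_k\end{pmatrix}=\frac{z_k^2}{2z_k+1}.
\]
Thus $z_k=1/(2^{2^k}-1)$. These matrix games have unique optimal strategies, which do not depend on
$\beta$. So the game has a unique stationary BNE. It plays the second row at $s_{k+1}$ with probability
$z_k/(2z_k+1)=1/(2^{2^k}+1)$.

\subsubsection{Two counter examples}
We first show that the number $n$ in Theorem \ref{main}(a) is best possible.

\begin{theorem}\label{sharp}
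Let $n\ge2$ and let $\beta_1,\dots,\beta_{n-1}\in(0,1)$ be distinct rational numbers. There is an
$n$-state zero sum game over $\Q$ in which one stationary pair is a $\beta_j$-equilibrium for every $j$,
and all the values $v_{\beta_j}(s)$ are irrational.
\end{theorem}

\begin{proof}
Put $\pi(\beta)=(\beta+\dots+\beta^n)/n$ and
\[
\kappa(\beta)=1-\pi(\beta)-(1-\beta)\prod_{j=1}^{n-1}\Big(1-\frac{\beta}{\beta_j}\Big).
\]
Since $\kappa(0)=\kappa(1)=0$, we have $\kappa(\beta)=\sum_{k=0}^{n-1}\kappa_k\beta^{k+1}$ with rational
$\kappa_k$ adding up to zero. Choose a positive integer $L\ge n\max_k|\kappa_k|$ and let $D=L^2+1$.

The states are $0,\dots,n-1$. A state $k\ge1$ has one action pair, pays zero, and leads to $k-1$. At state
$0$ the players choose numbers $a,b\in\{L,L+1\}$, and
\[
r(0,a,b)=a+b,\qquad p(k|0,a,b)=\frac1n+\kappa_k\,\frac{D-ab}{2D}.
\]
These are probabilities, because $|D-ab|\le2L$ and $L/D<1/L$.

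Let $\beta=\beta_j$, so that $\kappa(\beta)=1-\pi(\beta)$. Put $z=2\sqrt D/(1-\pi(\beta))$ and
$u(k)=\beta^kz$. Then $G_\beta(k,u)=0$ for $k\ge1$. The $(a,b)$ entry of $G_\beta(0,u)$ is
\begin{align*}
a+b+z\Big(\pi(\beta)+\kappa(\beta)\frac{D-ab}{2D}-1\Big)
&=a+b-\frac{D+ab}{\sqrt D}\\
&=-\frac{(a-\sqrt D)(b-\sqrt D)}{\sqrt D}.
\end{align*}
As $L<\sqrt D<L+1$, each player has a mixed action with mean $\sqrt D$. It guarantees zero in this matrix,
and it does not depend on $j$. Hence these mixed actions form a $\beta_j$-equilibrium and
$v_{\beta_j}=u$. Each entry of $u$ is a nonzero rational multiple of the irrational number $\sqrt D$.
\end{proof}

Next we show that both players are needed. In particular, a value that is a real rational function of
$\beta$ need not have its coefficients in $K$. The use of a rational matrix with positive left and right
eigenvectors is taken from \cite{AC}. We add immediate rewards which make one player's optimal strategy
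independent of $\beta$.

\begin{theorem}\label{one}
For every real algebraic number $\gamma$ there is a three-state zero sum game over $\Q$, with a state $0$,
in which one stationary strategy of player 1 is optimal for all $\beta$ near one, and
$v_\beta(0)=\gamma/(1-\beta)$ for all $\beta$ near one.
\end{theorem}

\begin{proof}
Let $J$ be the $m\times m$ companion matrix of the minimal polynomial of $\gamma$. The eigenvalue $\gamma$
is simple, so it has real left and right eigenvectors with $x_0^Ty_0=m$. Take an invertible real matrix that
sends $y_0$ to $\one$ and $x_0^\perp$ onto $\one^\perp$, and let $Y$ be a close rational approximation to it.
Then $x^T=x_0^TY^{-1}$ and $y=Yy_0$ are close to $\one^T$ and $\one$. They are therefore positive
eigenvectors, for $\gamma$, of the rational matrix $M=YJY^{-1}$. Let $Q=(1-\eta)I+\eta E$, with a rational
$\eta\in(0,1)$ so small that $Q^{-1}y$ is positive.

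The states are $0,+,-$. The states $\pm$ are absorbing with rewards $\pm N$, where $N$ is a large integer.
At state $0$ the reward matrix is $ME$, and
\[
p(\pm|0,a,b)=\tfrac12\big(Q_{ab}\pm(MQ)_{ab}/N\big),\qquad p(0|0,a,b)=1-Q_{ab}.
\]
These are probabilities when $N$ is large. For $u(0)=\gamma/(1-\beta)$ and $u(\pm)=\pm N/(1-\beta)$ we have
$G_\beta(\pm,u)=0$ and
\begin{align*}
(1-\beta)G_\beta(0,u)&=(1-\beta)ME+\beta\big(MQ+\gamma(E-Q)\big)-\gamma E\\
&=(M-\gamma I)\big((1-\beta)E+\beta Q\big).
\end{align*}
This matrix is annihilated on the left by $x^T$. For $\beta$ near one it is annihilated on the right by the
positive vector $((1-\beta)E+\beta Q)^{-1}y$. Hence it has value zero, $v_\beta=u$, and $x/(\one^Tx)$ is
optimal for player 1.
\end{proof}

\subsection{Blackwell-Nash equilibrium in general sum games}
In an SC-AR game the transitions depend only on $s$ and $b$, and $r^1(s,a,b)$ is the sum of a function of
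$(s,a)$ and a function of $(s,b)$. We now keep one of these two assumptions at a time.

\subsubsection{Single controller stochastic games}
Here $p(s'|s,a,b)=p(s'|s,b)$, and the rewards are arbitrary.

\begin{theorem}\label{sc}
If a single controller game over $K$ has a stationary BNE, then it has one over $K$. For single controller
games over $\Q$, existence of a stationary BNE is NP-complete, even with two states.
\end{theorem}

\begin{proof}
Fix a support system $C$, and consider the stationary pairs $(f,g)$ whose supports are exactly $C$. Since
player 1 does not affect the transitions, $\theta^1_{s,a}=r^1(s,a,g)-r^1(s,f,g)$. So $f$ is a best response
if and only if, for each $s$, every $a\in C^1(s)$ maximizes $r^1(s,\cdot,g)$. This is a linear condition on $g$.

Fix a deterministic stationary strategy $g_0$ that uses actions from $C^2$. Let
$u=[I-\beta P(g_0)]^{-1}r^2(f,g_0)$ and
\[
\phi_{s,b}=\det(I-\beta P(g_0))\Big(r^2(s,f,b)+\beta\sum_{s'\in S}p(s'|s,b)u(s')-u(s)\Big).
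\]
If $g$ is a best response to $f$, then so is $g_0$, and $u$ is the optimal value of player 2's MDP. By the
optimality equations, $g$ is a best response for all $\beta$ near one if and only if $\phi_{s,b}\preceq0$
for all $s,b$, with $\phi_{s,b}\equiv0$ for $b\in C^2(s)$. Each $\phi_{s,b}$ is a polynomial in $1-\beta$ of
degree at most $n$, whose coefficients are linear forms in $f$ over $K$.

Thus, on pairs with supports $C$, the BNE property depends only on the signs of finitely many linear forms
over $K$. Lemma \ref{lin} gives the first claim. For $K=\Q$ these forms can be computed in polynomial time.
We can guess $C$ and the signs, and check feasibility by linear programming. So the problem is in NP.

For hardness we use the following fact. It is NP-hard to decide whether a rational bimatrix game has a Nash
equilibrium giving a specified player at least a specified payoff \cite{CS} (see also \cite{GZ}). We may
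take the player to be player 2 and, after a shift, the payoff to be zero. Let state 2 be absorbing, with the
given bimatrix game as its rewards. Let $N$ be an integer larger than the absolute values of these rewards.
At state 1, player 2 either stays there or leaves for state 2, and the rewards are as follows.
\begin{center}
\begin{tabular}{c|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{stay}&\multicolumn{1}{c}{leave}\\
\cline{2-3}
row 1&$(1,-N)$&$(0,1)$\\
\cline{2-3}
row 2&$(0,0)$&$(1,1)$\\
\cline{2-3}
\end{tabular}
\end{center}
The BNE conditions at state 2 say that a Nash equilibrium of the bimatrix game is played there. Let $z$ be
its payoff to player 2. By Lemma \ref{deg}(b), player 2 cannot mix at state 1. If she stays, player 1 uses
row 1, and she gets $-N/(1-\beta)$. This is less than the payoff $1+\beta z/(1-\beta)$ from leaving. Hence she
leaves, and player 1 uses row 2. The only remaining condition is
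\[
\theta^2_{1,\mathrm{stay}}=-(1-\beta+\beta z)\preceq0,
\]
which holds exactly when $z\ge0$. So a stationary BNE exists if and only if the bimatrix game has an
equilibrium with $z\ge0$.
\end{proof}

\subsubsection{Perfect information stochastic games}
In these games at most one player has a choice at each state. The rewards of both players are therefore
additive. A set is \emph{semialgebraic over $\Q$} if it is defined by a Boolean combination of polynomial
inequalities with integer coefficients.

\begin{theorem}\label{pi}
Let $\Omega\subseteq[0,1]^m$ be semialgebraic over $\Q$. There is a 2-player perfect information game with
deterministic transitions, at most two actions per state, and rewards in $\{-3,\dots,3\}$, which has states
$s_1,\dots,s_m$ such that
\[
(f,g)\longmapsto\big(f(s_1,1),\dots,f(s_m,1)\big)
\]
is a homeomorphism from the set of stationary BNE onto $\Omega$. Existence of a stationary BNE is
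$\exists\R$-complete, both for games of this kind and for all 2-player games over $\Q$.
\end{theorem}

The game has two layers. In the first, player 1 is indifferent among all his strategies. The second uses
the possible nonexistence of a BNE to impose conditions on them.

A \emph{core} is a game with deterministic transitions in which player 2 has no choices, all rewards of
player 1 are zero, and every play reaches an absorbing state $o$ with zero rewards. Given a stationary
strategy on the core, let $V_c$ be the payoff of player 2 from state $c$. It is a polynomial in $\beta$. The
cycle in the next lemma resembles the two-state game without a pure stationary equilibrium in \cite{ZGL}.

\begin{lemma}\label{test}
Consider a core in which every $V_c$ always has degree at most two, and a finite list of pairs $(c,c')$ of
its states. One can add nine states per pair so that the stationary BNE of the enlarged game are exactly the
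stationary pairs which use certain fixed actions at the new states and satisfy $V_c\succeq V_{c'}$ for every
listed pair. The new states have perfect information, deterministic transitions, at most two actions, and
rewards in $\{-3,\dots,3\}$.
\end{lemma}

\begin{proof}
For a pair $(c,c')$, add a path of four states that starts at a state $e$ and leads to $c$. It pays player 2
the rewards $1,-3,3,-1$. Add also a path of three states that starts at $e'$, leads to $c'$, and pays her
nothing. Player 1 receives zero on both paths. Thus
\[
V_e=(1-\beta)^3+\beta^4V_c,\qquad V_{e'}=\beta^3V_{c'}.
\]
Finally add a state $q_1$ of player 1 and a state $q_2$ of player 2, with the following rewards and
successors.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
&exit&pass\\
\hline
$q_1$&$(1,0)$, go to $e'$&$(0,-1)$, go to $q_2$\\
\hline
$q_2$&$(0,0)$, go to $e$&$(1,0)$, go to $q_1$\\
\hline
\end{tabular}
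\end{center}
The nine states cannot be reached from the core or from the states added for other pairs. All the functions
$\theta$ vanish on the core and on the paths. So it suffices to examine $q_1$ and $q_2$, for one pair at a
time.

In a stationary BNE player 1 does not mix at $q_1$, by Lemma \ref{deg}(b). Suppose that he passes. If player
2 passes with positive probability, then her payoff $v$ from $q_2$ satisfies $v=\beta(-1+\beta v)$. Hence
$v=-\beta/(1-\beta^2)\to-\infty$ as $\beta\uparrow1$, whereas her payoff from exiting is bounded. So she exits. But then player 1
gets $0$ from $q_1$ and could get $1$. Therefore player 1 exits.

Given this, the payoff of player 2 from exiting minus her payoff from passing is $\beta\delta$, where
\[
\delta=V_e-\beta V_{e'}=(1-\beta)^3+\beta^4(V_c-V_{c'}).
\]
The polynomial $V_c-V_{c'}$ is either zero or vanishes to order at most two at $\beta=1$. This leaves two
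cases.

\noindent\textbf{Case I:} $V_c\succeq V_{c'}$. Then $\delta\succ0$, so exiting is player 2's unique best
response. Player 1 would then get $0$ by passing. Thus the BNE conditions hold at $q_1$ and $q_2$ exactly
when both players exit.

\noindent\textbf{Case II:} $V_c\prec V_{c'}$. Then $\delta\prec0$, so player 2 must pass. By passing once,
player 1 gets $\beta+\beta^2$, which exceeds $1$ for $\beta$ near one. Thus the BNE conditions cannot hold.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pi}]
We build a core and a list of conditions. By Lemma \ref{test} we may impose any inequality
$V_c\succeq V_{c'}$, and hence any identity $V_c=V_{c'}$ of polynomials. Write $\act{\rho}{c}$ for an action that
pays $\rho$ to player 2 and leads to $c$, and also for a new state having only this action. Write $[t:A,A']$ for
a new state with the two actions $A$ and $A'$, where $t$ names the probability of $A$.

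A variable $x\in[0,1]$ is represented by the state $\hat x=[x:\act1o,\act0o]$, for which $V_{\hat x}=x$. The
constants are represented by $\hat0=o$ and $\hat1=\act1o$. All core payoffs below have degree at most two.

\medskip
\noindent\textbf{Step 1: basic conditions.}

(i) The condition $x=y$ is $V_{\hat x}=V_{\hat y}$.

(ii) The condition ``$x>y$ or $x=y=0$'' is $\beta x\succeq y$, that is,
$V_{\act0{\hat x}}\succeq V_{\hat y}$.

(iii) For $z=(x+y)/2$, equate the payoffs of $[t:\act1{\hat x},\act{-1}{\hat y}]$ and $\act0{\hat z}$. The
identity $2t-1+\beta(tx+(1-t)y)=\beta z$ holds exactly when $t=1/2$ and $z=(x+y)/2$.

(iv) For $z=xy$, introduce the following states.
\begin{align*}
c_1&=[t_1:\act1{\hat x},\act0{\hat x}], & V_{c_1}&=t_1+\beta x,\\
c_2&=[t_2:\act1{\hat1},\act0o], & V_{c_2}&=t_2+\beta t_2,\\
c_3&=[t_3:\act0{c_1},\act0{\hat x}], & V_{c_3}&=\beta\big(t_3V_{c_1}+(1-t_3)x\big),\\
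c_4&=[t_4:\act1{\hat y},\act0o], & V_{c_4}&=t_4+\beta t_4y,\\
c_5&=[t_5:\act1{\hat z},\act0{\hat z}], & V_{c_5}&=t_5+\beta z.
\end{align*}
Impose $V_{c_1}=V_{c_2}$, $V_{c_3}=V_{\act0{c_4}}$ and $V_{c_4}=V_{c_5}$. The first identity says
$t_1=t_2=x$, and then $V_{c_3}=\beta(x+\beta t_3x)$. The second then says $t_4=x$ and $t_3x=xy$. The third then
says $t_5=x$ and $z=xy$. We use (iv) only when $x>0$ is guaranteed. In that case the identities hold exactly when
$z=xy$, $t_3=y$ and $t_1=t_2=t_4=t_5=x$.

\medskip
\noindent\textbf{Step 2: polynomial equations.}
Consider an equation with integer coefficients in variables $x_i\in[0,1]$. Using (iii), introduce
$x_i'=(1+x_i)/2\in[1/2,1]$. Substitute $x_i=2x_i'-1$, and write the equation as an equality of two sums of
monomials in the $x_i'$, each with coefficient one and with repetitions allowed. Pad both sums with zeros to the
same length, a power of two. Compute the monomials by (iv), whose factors are all positive. Compute the mean
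of each side by a binary tree of conditions (iii), and equate the two means by (i).

All the quantities so computed lie in $[0,1]$. Hence the new conditions can be met exactly when the equation holds. In
that case every new probability is uniquely determined, and is a polynomial in the $x_i$.

\medskip
\noindent\textbf{Step 3: the set $\Omega$.}
Take variables $x_1,\dots,x_m$, and let $s_i=\hat x_i$. For $x\in[0,1]^m$, membership in $\Omega$ depends only on
the signs of some integer polynomials $h_1,\dots,h_l$. Let $N$ be a positive integer bounding all $|h_j|$ on the
cube. Introduce variables $y_j$ with $N^2y_j^2=h_j(x)^2$, so that $Ny_j=|h_j(x)|$.

For each sign vector $\epsilon\in\{-1,0,1\}^l$ that does not occur on $\Omega$, put
\[
\Phi_\epsilon=\sum_{j:\,\epsilon_j=0}h_j^2,\qquad
\Psi_\epsilon=\prod_{j:\,\epsilon_j\ne0}(Ny_j+\epsilon_jh_j).
\]
Both are nonnegative. The point $x$ has sign vector $\epsilon$ exactly when $\Phi_\epsilon=0$ and
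$\Psi_\epsilon>0$. Let $N'$ be a positive integer bounding $\Phi_\epsilon+\Psi_\epsilon$. Introduce variables with
$N'z_\epsilon=\Phi_\epsilon+\Psi_\epsilon$ and $N'z'_\epsilon=\Psi_\epsilon$, and impose (ii) on
$(z_\epsilon,z'_\epsilon)$. This says that $\Phi_\epsilon>0$ or $\Phi_\epsilon=\Psi_\epsilon=0$, that is, that $x$
does not have sign vector $\epsilon$.

All the conditions can thus be met exactly when $x\in\Omega$. They then determine every other probability as a
continuous function of $x$. Lemma \ref{test} now gives the homeomorphism.

\medskip
\noindent\textbf{Step 4: complexity.}
It is $\exists\R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a
solution with all variables in $[1/2,2]$ \cite{AAM}. Rescale this interval affinely to $[0,1]$ and clear
denominators. Each equation then has bounded degree, bounded integer coefficients and at most three variables. So Step 2 and
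Lemma \ref{test} add a bounded number of states per equation. This proves hardness.

A problem is in $\exists\R$ if its positive instances, and only those, have real certificates that can be checked in
polynomial time with exact arithmetic and comparisons \cite{EHM}. By Lemma \ref{deg}(c), a stationary BNE is such a
certificate for any 2-player game over $\Q$.
\end{proof}

\begin{remark}
Taking $\Omega$ to be a point, every algebraic number in $[0,1]$ occurs as a probability in the unique stationary
BNE of such a game. Yet the same game has a rational stationary equilibrium at each rational discount factor
\cite{HN}. Taking $\Omega=(0,1)$, the set of stationary BNE need not be closed. For a game over $\Q$ this set is
always semialgebraic over $\Q$, by Lemma \ref{deg}. So Theorem \ref{pi} describes all such sets up to
homeomorphism.
\end{remark}

\section{Continuous time stochastic games}\label{CT}
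In the continuous time model of \cite{SH}, $r^i$ is a reward rate, and the state jumps from $s$ to $s'\ne s$ at
rate $\mu(s',s,a,b)\ge0$. A stationary pair induces a generator $Q(f,g)$. Its payoff vectors at discount rate
$\alpha>0$ are $[\alpha I-Q(f,g)]^{-1}r^i(f,g)$. It is a BNE if, for all small $\alpha>0$, no stationary deviation
is profitable from any state. The game is over $K$ if its rewards and rates lie in $K$.

\begin{theorem}
\begin{enumerate}
\item[(a)] If a zero sum or single controller continuous time game over $K$ has a stationary BNE, then it has one
over $K$. In the zero sum case its value then agrees with an element of $K(\alpha)^S$ for small $\alpha$.
\item[(b)] For continuous time games over $\Q$, existence of a stationary BNE is NP-complete in the single
controller case and $\exists\R$-complete in the perfect information case.
\item[(c)] Every subset of $[0,1]^m$ that is semialgebraic over $\Q$ is homeomorphic to the set of stationary BNE of
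a continuous time perfect information game with integer rewards and jump rates in $\{0,1\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use uniformization \cite{Serfozo}, as in \cite{SH}. Choose a positive integer $\lambda$ that is at least every
total jump rate. Define a discrete time game with the same rewards by $p(s'|s,a,b)=\mu(s',s,a,b)/\lambda$ for
$s'\ne s$, and put the remaining probability on $s$. Then $P(f,g)=I+Q(f,g)/\lambda$, and
\[
[\alpha I-Q(f,g)]^{-1}=\frac1{\lambda+\alpha}\,[I-\beta P(f,g)]^{-1},\qquad \beta=\frac{\lambda}{\lambda+\alpha}.
\]
Hence the two games have the same stationary BNE. The construction preserves the field $K$ and each of the three
classes of games. Every discrete time game arises in this way, with $\lambda=1$ and $\mu(s',s,a,b)=p(s'|s,a,b)$ for
$s'\ne s$. The claims now follow from Theorems \ref{main}, \ref{sc} and \ref{pi}.
\end{proof}

\section{Conclusions}\label{Con}
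We have asked which numbers are needed to write down a stationary BNE of a 2-player stochastic game. In zero sum
games and in single controller games, the field of the data suffices whenever a stationary BNE exists. In an
$n$-state zero sum game with rational data, one strategy pair can be optimal at no more than $n-1$ rational
discount factors at which the value is irrational, and this bound is attained. In general sum perfect information
games every algebraic probability can be forced, even with deterministic transitions. We have not determined the
exact complexity of existence in zero sum games, for which Theorem \ref{nsc} gives only an upper bound.

\end{document}
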